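\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}

\title{Nonanticipative Rate Distortion of Linear Markov Processes with Log-Concave Noise: Linear Filters Are Optimal up to an Absolute Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

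\begin{abstract}
We study the finite-horizon nonanticipative rate distortion function of time-varying multidimensional linear Markov processes under mean square error. The driving noise is independent across time but need not be Gaussian. For log-concave noise, we prove that at every rate the least distortion is within an absolute constant factor of that of the Gauss-Markov process with the same covariances. The constant does not depend on the dimension, the horizon or the system matrices. A linear encoder, an additive Gaussian noise channel and a Kalman filter are therefore optimal up to this factor. For general noise of finite variance, we show that the best constant valid for all system matrices lies between $\nu^2/(200(2+\log(1/\nu)))$ and $\nu$. Here $\nu$, assumed positive, is the infimum of the entropy powers of the orthogonal projections of the whitened noise sequence. The log-concave case follows from this and the slicing theorem of Klartag and Lehec. Our main tool is a Shannon lower bound with an additional term that accounts for causality.
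\end{abstract}

\noindent\textbf{Key words.} Nonanticipative rate distortion function, causal filters, non-Gaussian noise, log-concave distributions, universal lower bound.

\section{Introduction}

Gorbunov and Pinsker \cite{GP} added a causality constraint to Shannon's rate distortion problem. The resulting quantity is now called the sequential, causal or Nonanticipative Rate Distortion Function (NRDF). Tatikonda, Sahai and Mitter \cite{TSM} used it to bound the performance of control over communication channels. Atay, Chandrasekaran and Kostina \cite{ACK} recently showed, for general sources, that it gives the least rate of sequential codes up to an additive logarithmic term.

Stavrou, Charalambous, Charalambous and Loyka \cite{SCCL} used the NRDF to design filters. Their main result, \cite[Theorem 5.2]{SCCL}, treats time-varying multidimensional Gauss-Markov processes under Mean Square Error (MSE). It expresses the NRDF through Kalman filter covariances, and it realizes the reproduction by a linear encoder, an Additive Gaussian Noise (AGN) channel and a linear decoder. The distortion is allocated there, as in \cite{TSM}, by reverse-waterfilling with one common level. Kostina and Hassibi \cite{KH} and Stavrou, Tanaka and Tatikonda \cite{STT} showed that such an allocation is not optimal in general. The linear structure is optimal, however, and Tanaka, Kim, Parrilo and Mitter \cite{TKPM} obtained the optimal covariances from a semidefinite program.

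These solutions require a Gaussian source. For other noise the same linear scheme still gives an upper bound on the NRDF, but nonlinear schemes can do better. This paper bounds how much better they can do.

\subsection{Problem Statement}

\begin{problem}[Estimation with non-Gaussian noise]\label{prob}
A linear Markov process is driven by noise vectors that are independent across time. Find a constant $\kappa>0$, depending only on the noise, such that every causal reproduction has MSE at least $\kappa$ times the optimal MSE of the Gauss-Markov process with the same covariances, \emph{at the same rate}. Determine the families of noise for which $\kappa$ can be chosen independently of the dimension and the horizon.
\end{problem}

Equal rates are essential here. For an unstable source over a long horizon, the Gaussian NRDF approaches a positive limit as the distortion grows. A lower bound that gives up a fixed amount, or a fixed fraction, of the rate says nothing about the distortion at rates near that limit.

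\subsection{Relation to Existing Bounds for Non-Gaussian Sources}

The closest earlier result is the causal Shannon lower bound of Kostina and Hassibi \cite[Theorem 9]{KH}. Consider a time-invariant source $X_{t+1}=AX_t+V_t$ in $\R^p$ whose noise has entropy power $N(V)$. Their theorem bounds the long-run NRDF from below by
\begin{equation}\label{eq:KH}
\frac p2\log\Big(|\det A|^{2/p}+\frac{pN(V)}{D}\Big).
\end{equation}
The same paper gives refinements, including one that projects out stable modes. The bound \eqref{eq:KH} is tight as $D\to0$. Since it sees the system only through determinants, it can underestimate the distortion by an arbitrarily large factor elsewhere, even for Gaussian noise (see Example~\ref{ex}).

A second approach goes back to Binia, Zakai and Ziv \cite{BZZ}. It subtracts from the Gaussian rate the relative entropy between the source and its Gaussian counterpart. Marsiglietti and Kostina \cite{MK} bounded such additive gaps for memoryless log-concave sources. For a Markov source this approach loses, at every time step, a rate that can be proportional to the dimension of the noise.

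\subsection{Contributions}

We obtain the following results.

\smallskip\noindent\textbf{(R1)} We derive a lower bound on the information in any causal observation of a sum of independent vectors (Theorem~\ref{thm:slb}). It consists of a Shannon-type term and a further term that is due to causality.

\smallskip\noindent\textbf{(R2)} We extend \cite[Theorem 5.2]{SCCL}, in its corrected form and up to a constant factor in distortion, to non-Gaussian noise (Theorem~\ref{thm:main}). Let $\nu>0$ be the infimum of the entropy powers of the projections of the whitened noise sequence.
\begin{itemize}
\item[(1)] Problem~\ref{prob} is solved by $\kappa=\nu^2/(200(2+\log(1/\nu)))$, for all system matrices and all rates.
\item[(2)] Every causal reproduction is matched by a linear scheme that uses no more total information and has error covariance at most $1/\kappa$ times as large, in the matrix order and at every time.
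\item[(3)] No constant larger than $\nu$ is valid for all system matrices. Hence a family of noise sequences admits a uniform constant if and only if $\nu$ is bounded away from zero on it.
\end{itemize}

\noindent\textbf{(R3)} For log-concave noise, with arbitrary dependence among the components of each noise vector, $\kappa$ is an absolute constant (Corollary~\ref{cor}). This step uses the slicing theorem of Klartag and Lehec \cite{KL}.

\smallskip
Section~\ref{sec:not} fixes notation. Section~\ref{sec:model} defines the source, the NRDF and $\nu$. Section~\ref{sec:slb} presents (R1), and Section~\ref{sec:main} presents (R2), (R3) and an example. Section~\ref{sec:con} lists open questions. The two theorems are proved in the appendices.

\section{Notation}\label{sec:not}

Logarithms are natural. We write $X^t=(X_0,\ldots,X_t)$, with $X^{-1}$ empty. The order $\preceq$ is the positive semidefinite order, and $\|v\|_F=(v\T Fv)^{1/2}$ for $F\succeq0$. A random vector is \emph{isotropic} if it has zero mean and identity covariance. The symbol
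\[
\cov(X|Y)\triangleq\E\big\{(X-\E\{X|Y\})(X-\E\{X|Y\})\T\big\}
\]
always denotes the averaged error covariance, a deterministic matrix. The entropy power of $X\in\R^d$ is $N(X)\triangleq e^{2h(X)/d}/(2\pi e)$, with $N(X)=0$ if $X$ has no density. Relative entropy is denoted by $\mathbb D(\cdot\|\cdot)$. The letters $G$ and $V_t^c$ denote standard Gaussian vectors of suitable dimension, independent of each other and of the variables introduced before them.

We use two standard inequalities \cite{DCT}. The first is the maximum entropy bound
\begin{equation}\label{eq:maxent}
2h(X|Y)\le\log\det\big(2\pi e\cov(X|Y)\big).
\end{equation}
The second is the entropy power inequality in Lieb's form. For independent real variables $\xi,\zeta$ of finite variance and finite entropy, and $\mu\in[0,1]$,
\begin{equation}\label{eq:epi}
h\big(\sqrt{1-\mu}\,\xi+\sqrt\mu\,\zeta\big)\ge(1-\mu)h(\xi)+\mu h(\zeta).
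\end{equation}

\section{NRDF of Linear Markov Processes}\label{sec:model}

\begin{definition}[Time-varying linear Markov process]\label{def:source}
The source is the $\R^p$-valued process
\begin{equation}\label{eq:source}
X_0=B_0W_0,\qquad X_t=A_{t-1}X_{t-1}+B_tW_t,\quad t=1,\ldots,n,
\end{equation}
where the $W_t\in\R^{k_t}$ are independent and isotropic. The matrices $A_t$ and $B_t$ are arbitrary; in particular, they may be singular. We write $U\triangleq(W_0,\ldots,W_n)\in\R^m$.
\end{definition}

Every centered vector of finite variance has the form $B_tW_t$, so isotropy is only a normalization.

\begin{definition}[NRDF]
A \emph{reproduction} is an $\R^p$-valued process $Y^n$ generated by kernels $Q_t(dy_t|y^{t-1},x^t)$. Its rate is $\frac1{n+1}I(X^n;Y^n)$ and its distortion is $\frac1{n+1}\sum_{t=0}^n\E\|X_t-Y_t\|_2^2$. The NRDF $R^{na}_{0,n}(D)$ is the infimum of the rate over reproductions of distortion at most $D$. The distortion rate function $D^{na}_{0,n}(R)$ is the infimum of the distortion over reproductions of rate at most $R$.
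\end{definition}

Every reproduction satisfies $I(X^n;Y^n)=I(U;Y^n)$ and the causality condition
\begin{equation}\label{eq:causal}
(W_{t+1},\ldots,W_n)\ \text{is independent of}\ (W^t,Y^t),\qquad t=0,\ldots,n-1.
\end{equation}
The noise distribution enters our bounds through one number.

\begin{definition}[Projection entropy power]
We set
\[
\nu\triangleq\inf\big\{N(LU):\ 1\le d\le m,\ L\in\R^{d\times m},\ LL\T=I_d\big\}.
\]
\end{definition}

By \eqref{eq:maxent}, $0\le\nu\le1$. The next proposition collects lower bounds on $\nu$ that follow from known results.

\begin{proposition}[Lower bounds on $\nu$]\label{prop:nu}\leavevmode\\
\textbf{(1)} There is an absolute constant $\nu_0>0$ such that $\nu\ge\nu_0$ whenever every $W_t$ has a log-concave density.\\
\textbf{(2)} If $U$ is a concatenation of independent subvectors $U_j$ with $\mathbb D(U_j\|G)\le\beta$ for all $j$, then $\nu\ge e^{-2\beta}$.
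\end{proposition}

\begin{proof}
\textbf{(1)} The slicing theorem \cite[Theorem 1.2 and inequality (6)]{KL} provides an absolute constant $C$ such that
\[
e^{-h(Z)/d}(\det\cov Z)^{1/(2d)}\le C
\]
for every $d$ and every $Z\in\R^d$ with a log-concave density. Products and marginals of log-concave densities are log-concave \cite{Pr}. Thus $LU$ is isotropic and log-concave, and $N(LU)\ge1/(2\pi eC^2)$.

\textbf{(2)} For scalar $U_j$ this follows from the inequality of Zamir and Feder \cite{ZF}. In general we follow the method of Verd\'u and Guo \cite{VG}. For isotropic $Z$ let
\[
\Delta_Z(s)\triangleq(1+s)^{-1}I-\cov(Z|\sqrt sZ+G).
\]
Comparison with the best linear estimator gives $\Delta_Z(s)\succeq0$. The identity $\frac d{ds}I(Z;\sqrt sZ+G)=\frac12\tr\cov(Z|\sqrt sZ+G)$ of \cite{GSV} gives
\[
\frac12\int_0^r\tr\Delta_Z(s)\,ds=\mathbb D\Big(\frac{\sqrt rZ+G}{\sqrt{1+r}}\,\Big\|\,G\Big).
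\]
As $r\to\infty$ the right side tends to $\mathbb D(Z\|G)$, by data processing and lower semicontinuity.

Split $L$ into blocks $L_j$ matching the $U_j$. The vector $L(\sqrt sU+G)$ is a function of $\sqrt sU+G$, and $\Delta_U$ is block diagonal. Hence $\Delta_{LU}\preceq L\Delta_UL\T=\sum_jL_j\Delta_{U_j}L_j\T$. Taking traces and integrating,
\[
\mathbb D(LU\|G)\le\sum_j\tr(L_jL_j\T)\,\mathbb D(U_j\|G)\le\beta d.
\]
Finally, $N(LU)=e^{-2\mathbb D(LU\|G)/d}$.
\end{proof}

\section{A Shannon Lower Bound with a Causality Term}\label{sec:slb}

We first bound the entropy gained by adding one independent noise vector. For Gaussian $W$ and $\nu=1$, the following lemma is the worst additive noise inequality \cite{DC}. Its proof adapts the classical coordinate-by-coordinate derivation of the vector entropy power inequality, with the coordinates taken in a particular order.

\begin{lemma}[Entropy increment]\label{lem:inc}
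Let $W\in\R^k$ have finite variance and satisfy $N(LW)\ge\nu>0$ for every matrix $L$ with orthonormal rows. Let $(Z,Y)$ be independent of $W$, where $Z\in\R^d$ has finite variance and $h(Z|Y)$ is finite. Put $Q=\cov(Z|Y)$. Then, for every $B\in\R^{d\times k}$,
\[
2h(Z+BW|Y)-2h(Z|Y)\ge\log\det(I+\nu B\T Q^{-1}B).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:maxent}, $Q\succ0$. After an invertible linear map of $\R^d$ and an orthogonal map of $\R^k$, we may assume that $Q=I$ and that $B$ is diagonal, with nonzero entries $b_1\ge\cdots\ge b_r>0$. In this proof subscripts denote coordinates.

Let $\mu_i=\nu b_i^2/(1+\nu b_i^2)$. For $i\le r$, the $i$th coordinate of $Z+BW$ equals
\[
\sqrt{1+\nu b_i^2}\,\big(\sqrt{1-\mu_i}\,Z_i+\sqrt{\mu_i}\,W_i/\sqrt\nu\big).
\]
Expand $h(Z+BW|Y)$ by the chain rule. For $i\le r$, bound the $i$th term from below by conditioning on $(Z_{<i},W_{<i},Y)$. Given these variables, $Z_i$ and $W_i$ are independent, so \eqref{eq:epi} applies. For $i>r$, conditioning on $(Z_{<i},W,Y)$ gives the lower bound $h(Z_i|Z_{<i},Y)$. All these entropies are finite by the hypotheses. Summing, we obtain
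\[
h(Z+BW|Y)\ge h(Z|Y)+\frac12\sum_{i=1}^r\log(1+\nu b_i^2)+\sum_{i=1}^r\mu_ia_i,
\]
where $a_i=h(W_i/\sqrt\nu\,|W_{<i})-h(Z_i|Z_{<i},Y)$.

For $j\le r$ we have $a_1+\cdots+a_j=h(W_{\le j}/\sqrt\nu)-h(Z_{\le j}|Y)$. The first entropy is at least $\frac j2\log(2\pi e)$ by hypothesis, and the second is at most this number by \eqref{eq:maxent}. So all partial sums of the $a_i$ are nonnegative. Since $\mu_1\ge\cdots\ge\mu_r\ge0$, summation by parts gives $\sum_i\mu_ia_i\ge0$.
\end{proof}

\begin{theorem}[Shannon lower bound with a causality term]\label{thm:slb}
Let the noise be as in Definition~\ref{def:source}, with $\nu>0$, and put $\ell=\log(1/\nu)$. Let $Y^n$ satisfy \eqref{eq:causal} and $I(U;Y^n)<\infty$. Let $L=[L_0\ \cdots\ L_n]\in\R^{d\times m}$, with $L_t\in\R^{d\times k_t}$, satisfy $LL\T=I_d$. Define
\begin{equation}\label{eq:SO}
\Sigma_t\triangleq L_tL_t\T,\qquad\Omega_t\triangleq\cov(LU|Y^t),\qquad\Omega_{-1}=I_d.
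\end{equation}
Then $\Omega_n\succ0$ and
\begin{equation}\label{eq:slb}
2I(U;Y^n)\ge-\log\det\Omega_n-(\ell+1)d+\frac{\nu}{\ell+2}\sum_{t=0}^n\tr\big(\Sigma_t\Omega_{t-1}^{-1}\big).
\end{equation}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:A}.
\end{proof}

The ordinary Shannon lower bound for $LU$ gives $2I(U;Y^n)\ge-\log\det\Omega_n-\ell d$. Inequality \eqref{eq:slb} pays a further $d$, once for the whole horizon, and gains a nonnegative term at every time step. That term compares the new noise with the uncertainty present when it arrives.

\section{NRDF of Time-Varying Multidimensional Non-Gaussian Processes}\label{sec:main}

We first recall the Gaussian solution. Given $p\times p$ matrices $M_0,\ldots,M_n\succeq0$, consider the Kalman filter recursion
\begin{equation}\label{eq:kal}
\Pi_0=B_0B_0\T,\qquad P_t=\Pi_t(I+M_t\Pi_t)^{-1},\qquad\Pi_{t+1}=A_tP_tA_t\T+B_{t+1}B_{t+1}\T,
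\end{equation}
and put
\[
r(M)\triangleq\frac1{2(n+1)}\sum_{t=0}^n\log\det(I+M_t\Pi_t),\qquad
\delta(M)\triangleq\frac1{n+1}\sum_{t=0}^n\tr P_t.
\]
Define
\[
R^G_{0,n}(D)\triangleq\inf\{r(M):\delta(M)\le D\},\qquad
D^G_{0,n}(R)\triangleq\inf\{\delta(M):r(M)\le R\}.
\]
These functions depend only on the matrices $A_t,B_t$. When $B_tB_t\T\succ0$ for all $t$, the optimization becomes a semidefinite program in the variables $P_t$, as in \cite{TKPM}.

\begin{theorem}[NRDF of time-varying linear Markov processes]\label{thm:main}
Let $X^n$ be as in Definition~\ref{def:source}. Suppose that $\nu>0$, and let
\begin{equation}\label{eq:kappa}
\kappa\triangleq\frac{\nu^2}{200\,\big(2+\log(1/\nu)\big)}.
\end{equation}
\textbf{(1)} For all $D>0$ and $R\ge0$,
\begin{align}
R^G_{0,n}(D/\kappa)&\le R^{na}_{0,n}(D)\le R^G_{0,n}(D),\label{eq:R}\\
\kappa\,D^G_{0,n}(R)&\le D^{na}_{0,n}(R)\le D^G_{0,n}(R).\label{eq:D}
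\end{align}
\textbf{(2)} For any $M_0,\ldots,M_n\succeq0$, the linear encoder, AGN channel and decoder
\begin{equation}\label{eq:real}
Z_t=M_t^{1/2}(X_t-A_{t-1}\widehat X_{t-1})+V_t^c,\qquad
\widehat X_t=A_{t-1}\widehat X_{t-1}+P_tM_t^{1/2}Z_t,
\end{equation}
with $A_{-1}\widehat X_{-1}=0$, give a reproduction $\widehat X^n$ of rate at most $r(M)$. Its error covariance at time $t$ is $P_t$.

\smallskip\noindent
\textbf{(3)} For every reproduction $Y^n$ of finite rate, there exist $M_0,\ldots,M_n\succeq0$ such that
\begin{equation}\label{eq:dom}
r(M)\le\frac{I(X^n;Y^n)}{n+1}\qquad\text{and}\qquad\kappa P_t\preceq\cov(X_t|Y^t),\quad t=0,\ldots,n.
\end{equation}
\textbf{(4)} Fix the noise $W^n$, now allowing $\nu=0$. If $\kappa'D^G_{0,n}(R)\le D^{na}_{0,n}(R)$ for all $p$, all matrices $A_t,B_t$ and all $R$, then $\kappa'\le\nu$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:B}.
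\end{proof}

The right side of \eqref{eq:kappa} increases with $\nu$. Proposition~\ref{prop:nu} therefore gives the following.

\begin{corollary}[Dimension-free and horizon-free bounds]\label{cor}\leavevmode\\
\textbf{(1)} There is an absolute constant $\kappa_0>0$ such that \eqref{eq:R}, \eqref{eq:D} and \eqref{eq:dom} hold with $\kappa=\kappa_0$ for every source \eqref{eq:source} whose noise vectors have log-concave densities.\\
\textbf{(2)} If each $W_t$ splits into independent subvectors, each with relative entropy at most $\beta$ from the standard Gaussian, then they hold with $\kappa=e^{-4\beta}/(400(1+\beta))$.
\end{corollary}

Part (1) includes noise that is uniform on any centered convex body. Part (2) includes every independent and identically distributed noise sequence of finite variance and finite differential entropy. Neither constant depends on $n$, so the bounds pass to upper and lower limits as $n\to\infty$.

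\begin{remark}[Other fidelity criteria]
The second relation in \eqref{eq:dom} is a matrix inequality that holds at all times simultaneously. The factor $\kappa$ therefore also applies to weighted MSE, and to separate distortion constraints for each time or each component. The rate in \eqref{eq:dom} is averaged over the horizon; we do not compare the rates of individual time steps.
\end{remark}

\begin{remark}[Relations to existing results]\label{rem:rel}\leavevmode
\begin{itemize}
\item[(a)] For Gaussian noise, $\kappa$ can be replaced by $1$. This is the known corrected form of \cite[Theorem 5.2]{SCCL}; see \cite{TKPM,STT}. A short derivation is included in Appendix~\ref{app:B}. The realization \eqref{eq:real} has the form used in \cite{TSM,SCCL}, and the upper bounds it yields are standard. The new assertions are the lower bounds in (1), together with (3) and the converse (4).
\item[(b)] By part (4) with $n=0$, Corollary~\ref{cor}(1) implies $N(W)\ge\kappa_0$ for every isotropic log-concave $W$. The corollary thus implies the slicing theorem, so an input of that strength cannot be avoided.
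\end{itemize}
\end{remark}

\subsection{Example}

\begin{example}[An unstable source near its minimum rate]\label{ex}
Let $A_t=aI_p$ with $a>1$, and $B_t=\diag\{b_1,\ldots,b_p\}$ with $b_i>0$. Let the $W_t$ have a common isotropic log-concave law, whose components may be dependent. The Gaussian problem splits into $p$ scalar problems. By the scalar formula \cite{TSM,STT}, $R^G_{0,n}(D)$ tends, as $n\to\infty$, to
\[
\rho(D)=\min\Big\{\frac12\sum_{i=1}^p\log\Big(a^2+\frac{b_i^2}{\delta_i}\Big):\ \delta_i>0,\ \sum_{i=1}^p\delta_i\le D\Big\}.
\]
As $D\to\infty$,
\[
\rho(D)-p\log a\sim\frac{(b_1+\cdots+b_p)^2}{2a^2D}.
\]
By Corollary~\ref{cor}, the long-run NRDF lies between $\rho(D/\kappa_0)$ and $\rho(D)$. For large $D$, its excess over $p\log a$ is thus determined up to an absolute factor.

In contrast, \eqref{eq:KH} exceeds $p\log a$ by at most $p^2(b_1\cdots b_p)^{2/p}/(2a^2D)$. The ratio of the two expressions is the squared ratio of the arithmetic and geometric means of the $b_i$. It is unbounded already for $p=2$.
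\end{example}

\section{Conclusions and Future Directions}\label{sec:con}

For linear Markov processes driven by independent log-concave vectors, second-order statistics determine the nonanticipative distortion rate function up to an absolute factor. The linear realization designed for the Gaussian source is optimal up to the same factor. For other independent noise, the projection entropy power $\nu$ decides whether such a uniform comparison holds.

These results do not give an exact formula for the non-Gaussian NRDF, and we have not optimized the numerical constant. It remains open whether $\kappa$ can be taken proportional to $\nu$. Our proof uses independence of the noise across time, and we do not know whether the comparison extends to general log-concave processes.

\appendix

\section{Proof of Theorem~\ref{thm:slb}}\label{app:A}

Applying Lemma~\ref{lem:inc} to the partial sums of $LU$ at every time would incur a loss that can grow with $n$. We instead include most of the summands from the start, and add only a random subset of them at their proper times.

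\paragraph{Step 1: a telescoping bound.}
Fix $\varepsilon>0$ and a set $\cT\subseteq\{0,\ldots,n\}$. For $t=-1,0,\ldots,n$, define
\[
Z_t\triangleq\sqrt\varepsilon\,G+\sum_{s\notin\cT}L_sW_s+\sum_{s\in\cT,\,s\le t}L_sW_s,\qquad
C_t\triangleq\cov(Z_t),\qquad Q_t\triangleq\cov(Z_t|Y^t).
\]
Then $\varepsilon I\preceq Q_t\preceq C_t$, $C_n=(1+\varepsilon)I$ and $Q_n=\Omega_n+\varepsilon I$. Because of the Gaussian summand, all entropies below are finite.

Each $Z_t$ is a function of $(U,G)$, and $G$ is independent of $(U,Y^n)$. Also $Z_t=Z_{t-1}$ for $t\notin\cT$. The chain rule and data processing give
\begin{equation}\label{eq:tel}
\begin{split}
I(U;Y^n)&\ge\sum_{t=0}^n\big[h(Z_t|Y^{t-1})-h(Z_t|Y^t)\big]\\
&=h(Z_{-1})-h(Z_n|Y^n)+\sum_{t\in\cT}\big[h(Z_t|Y^{t-1})-h(Z_{t-1}|Y^{t-1})\big].
\end{split}
\end{equation}
Apply Lemma~\ref{lem:inc} with $Z=\sqrt\varepsilon G$, $W=U$ and no conditioning. This gives
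\[
2h(Z_{-1})\ge\log\det\Big(2\pi e\Big(\varepsilon I+\nu\sum_{s\notin\cT}\Sigma_s\Big)\Big)\ge\log\det(2\pi eC_{-1})-\ell d.
\]
Together with \eqref{eq:maxent}, we obtain
\begin{equation}\label{eq:ends}
2h(Z_{-1})-2h(Z_n|Y^n)\ge\log\det C_{-1}-\ell d-\log\det(\Omega_n+\varepsilon I).
\end{equation}

\paragraph{Step 2: the increments.}
For $x\ge y\ge0$ we have
\begin{equation}\label{eq:scalar}
\log(1+\nu x)\ge\log(1+y)+\nu\,\frac x{1+x}-(\ell+1)\frac y{1+y}.
\end{equation}
Indeed, $x\mapsto\log(1+\nu x)-\nu x/(1+x)$ is nondecreasing because $\nu\le1$, so it suffices to take $x=y$. With $\theta=y/(1+y)$, concavity of the logarithm gives
\[
\log\frac{1+\nu y}{1+y}=\log(1-\theta+\theta\nu)\ge-\ell\theta\ge\nu\theta-(\ell+1)\theta.
\]

Let $t\in\cT$. By \eqref{eq:causal} and the independence of the noise vectors, the family $(W_s)_{s\in\cT,\,s\ge t}$ is independent of $(Z_{t-1},Y^{t-1})$. This has two consequences. First, Lemma~\ref{lem:inc} applies to $Z_t=Z_{t-1}+L_tW_t$ given $Y^{t-1}$. Second,
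\begin{equation}\label{eq:QO}
\Omega_{t-1}+\varepsilon I=\cov(Z_n|Y^{t-1})=Q_{t-1}+\sum_{s\in\cT,\,s\ge t}\Sigma_s\succeq Q_{t-1}+\Sigma_t.
\end{equation}
Let $x_i$ and $y_i$ be the eigenvalues of $L_t\T Q_{t-1}^{-1}L_t$ and $L_t\T C_{t-1}^{-1}L_t$, both in decreasing order. Since $Q_{t-1}\preceq C_{t-1}$, we have $x_i\ge y_i$. Using $C_t=C_{t-1}+\Sigma_t$, $C_{t-1}\succeq C_{-1}$ and \eqref{eq:QO}, we find
\begin{align*}
\sum_i\log(1+y_i)&=\log\det C_t-\log\det C_{t-1},\\
\sum_i\frac{x_i}{1+x_i}&=\tr\big(\Sigma_t(Q_{t-1}+\Sigma_t)^{-1}\big)\ge g_t,\\
\sum_i\frac{y_i}{1+y_i}&=\tr\big(\Sigma_t(C_{t-1}+\Sigma_t)^{-1}\big)\le\lambda_t,
\end{align*}
where, for every $t\in\{0,\ldots,n\}$, we define
\[
g_t\triangleq\tr\big(\Sigma_t(\Omega_{t-1}+\varepsilon I)^{-1}\big),\qquad
\lambda_t\triangleq\tr\Big(\Sigma_t\Big(\varepsilon I+\Sigma_t+\sum_{s\notin\cT,\,s\ne t}\Sigma_s\Big)^{-1}\Big).
\]
Lemma~\ref{lem:inc} and \eqref{eq:scalar} now give, for $t\in\cT$,
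\[
2h(Z_t|Y^{t-1})-2h(Z_{t-1}|Y^{t-1})\ge\log\det C_t-\log\det C_{t-1}+\nu g_t-(\ell+1)\lambda_t.
\]
Insert this and \eqref{eq:ends} into \eqref{eq:tel}. The determinants telescope to $\log\det C_n\ge0$. Hence, for every set $\cT$,
\begin{equation}\label{eq:fixedT}
2I(U;Y^n)\ge-\log\det(\Omega_n+\varepsilon I)-\ell d+\nu\sum_{t\in\cT}g_t-(\ell+1)\sum_{t\in\cT}\lambda_t.
\end{equation}

\paragraph{Step 3: averaging over $\cT$.}
Let $\cT$ contain each index independently with probability $q=1/(\ell+2)$. The numbers $g_t$ do not depend on $\cT$, so $\E\sum_{t\in\cT}g_t=q\sum_tg_t$.

For the last sum in \eqref{eq:fixedT} we use the exchange argument for leverage scores of Cohen, Lee, Musco, Musco, Peng and Sidford \cite{CLM}. If $t\notin\cT$, then $\lambda_t=\tr(\Sigma_tC_{-1}^{-1})$. Therefore
\[
\sum_{t\notin\cT}\lambda_t=\tr\big((C_{-1}-\varepsilon I)C_{-1}^{-1}\big)\le d.
\]
Moreover, $\lambda_t$ is independent of the event $\{t\in\cT\}$. It follows that
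\[
\E\sum_{t\in\cT}\lambda_t=\frac q{1-q}\,\E\sum_{t\notin\cT}\lambda_t\le\frac d{\ell+1}.
\]
Averaging \eqref{eq:fixedT} gives
\[
2I(U;Y^n)\ge-\log\det(\Omega_n+\varepsilon I)-(\ell+1)d+\frac\nu{\ell+2}\sum_{t=0}^ng_t.
\]
The left side is finite and $g_t\ge0$. Letting $\varepsilon\downarrow0$ thus shows that $\Omega_n\succ0$. Since $\Omega_t\succeq\Omega_n$ for all $t$, the same limit gives \eqref{eq:slb}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:B}

We prove the parts in the order (2), (3), (1), (4).

\medskip\noindent\textbf{(2)}
Suppose that $X_t-A_{t-1}\widehat X_{t-1}$ is centered with covariance $\Pi_t$, as it is for $t=0$. The matrix
\[
P_tM_t^{1/2}=\Pi_tM_t^{1/2}(I+M_t^{1/2}\Pi_tM_t^{1/2})^{-1}
\]
is the linear least-squares gain. So $X_t-\widehat X_t$ has covariance $P_t$, whatever the noise distribution. Since $W_{t+1}$ is independent of this error, the next prediction error has covariance $\Pi_{t+1}$. This proves the covariance claim by induction.

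The vector $\widehat X_t$ is a function of $(X_t,\widehat X_{t-1},V_t^c)$, so $\widehat X^n$ is a reproduction. It is also a function of $Z^n$. By \eqref{eq:maxent},
\[
I(X^n;\widehat X^n)\le h(Z^n)-h(Z^n|X^n)\le\sum_{t=0}^n\big[h(Z_t)-h(V_t^c)\big]\le(n+1)\,r(M).
\]

\medskip\noindent\textbf{(3)}
Let $F_t\triangleq\cov(U|Y^t)$. Then $I=F_{-1}\succeq F_0\succeq\cdots\succeq F_n$. By \eqref{eq:causal}, $F_t$ is block diagonal, with an identity block for $(W_{t+1},\ldots,W_n)$.

Let $\bar U=(\bar W_0,\ldots,\bar W_n)$ be standard Gaussian in $\R^m$. In Steps 1--3 we construct observations $\bar Y_t$, each a linear function of $\bar W^t$ plus independent Gaussian noise, such that
\begin{equation}\label{eq:goal}
I(\bar U;\bar Y^n)\le I(U;Y^n),\qquad T_t\triangleq\cov(\bar U|\bar Y^t)\preceq\kappa^{-1}F_t,\quad t=0,\ldots,n.
\end{equation}
Step 4 converts them into matrices $M_t$.

\paragraph{Step 1: the well-observed subspace.}
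Put
\[
\ell=\log(1/\nu),\qquad\tau=\frac\nu{12},\qquad\alpha=\frac\nu{6(\ell+2)}\le\frac\nu{12}.
\]
Let $d$ be the number of eigenvalues of $F_n$ smaller than $\tau$. If $d=0$, take $\bar Y_t=V^c_t$. Then $T_t=I\preceq\tau^{-1}F_t$, and \eqref{eq:goal} holds because $\kappa\le\tau$.

Suppose that $d\ge1$. Let the rows of $L\in\R^{d\times m}$ be orthonormal eigenvectors for these eigenvalues. Define $\Sigma_t$ and $\Omega_t=LF_tL\T$ as in \eqref{eq:SO}. Then
\begin{equation}\label{eq:facts}
\Omega_n\preceq\tau I,\qquad F_t\succeq F_n\succeq\tau(I-L\T L),\qquad\Omega_t\succeq\sum_{s>t}\Sigma_s.
\end{equation}
The last relation follows from the block structure of $F_t$. By Theorem~\ref{thm:slb}, $\Omega_n\succ0$ and \eqref{eq:slb} holds.

\paragraph{Step 2: the Gaussian observations and their rate.}
Let $S_t=\sum_{s\le t}L_s\bar W_s$. Define
\[
K_t\triangleq\Omega_t/\alpha\quad(t\ge-1),\qquad H_t\triangleq K_t^{-1}-(K_{t-1}+\Sigma_t)^{-1}\quad(t\ge0).
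\]
Since $\Omega_t\preceq\Omega_{t-1}$, we have $H_t\succeq0$. Set
\[
\bar Y_t\triangleq H_t^{1/2}S_t+V_t^c.
\]
To analyze these observations, we give the random walk $S_t$ an artificial starting point. Let $\Xi$ be centered Gaussian with covariance $K_{-1}=I/\alpha$, independent of $(\bar U,\bar Y^n)$, and put
\[
\widetilde Y_t\triangleq\bar Y_t+H_t^{1/2}\Xi=H_t^{1/2}(\Xi+S_t)+V_t^c.
\]
By the choice of $H_t$, the Kalman filter for $\Xi+S_t$ from $\widetilde Y^t$ has prediction covariance $K_{t-1}+\Sigma_t$ and filtering covariance $K_t$. Consequently,
\begin{equation}\label{eq:fict}
\begin{split}
2I(\Xi,\bar U;\widetilde Y^n)&=\sum_{t=0}^n\log\frac{\det(K_{t-1}+\Sigma_t)}{\det K_t}
=-\log\det\Omega_n+\sum_{t=0}^n\log\det(I+\alpha\Sigma_t\Omega_{t-1}^{-1})\\
&\le-\log\det\Omega_n+\alpha\sum_{t=0}^n\tr(\Sigma_t\Omega_{t-1}^{-1}).
\end{split}
\end{equation}
Since $\Xi=(\Xi+S_n)-S_n$ and $\cov(S_n)=I$, the first relation in \eqref{eq:facts} gives
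\[
\cov(\Xi|\widetilde Y^n)\preceq2K_n+2I\preceq\frac{2(\tau+\alpha)}\alpha I\preceq\frac\nu3\cov(\Xi).
\]
Therefore $2I(\Xi;\widetilde Y^n)\ge d\log(3/\nu)\ge(\ell+1)d$. Independence of $\Xi$ and $(\bar U,\bar Y^n)$ also gives
\[
I(\bar U;\bar Y^n)=I(\bar U;\widetilde Y^n|\Xi)=I(\Xi,\bar U;\widetilde Y^n)-I(\Xi;\widetilde Y^n).
\]
Combining these facts with \eqref{eq:fict}, we obtain
\[
2I(\bar U;\bar Y^n)\le-\log\det\Omega_n-(\ell+1)d+\alpha\sum_{t=0}^n\tr(\Sigma_t\Omega_{t-1}^{-1})\le2I(U;Y^n).
\]
The last inequality is \eqref{eq:slb}, because $\alpha\le\nu/(\ell+2)$. This proves the first half of \eqref{eq:goal}.

\paragraph{Step 3: the error covariance.}
We have $\cov(S_t|\bar Y^t)=\cov(\Xi+S_t|\widetilde Y^t,\Xi)\preceq K_t$. By the last relation in \eqref{eq:facts},
\begin{equation}\label{eq:LTL}
LT_tL\T=\cov(S_t|\bar Y^t)+\sum_{s>t}\Sigma_s\preceq(1+\alpha^{-1})LF_tL\T.
\end{equation}
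Let $v\in\R^m$, and write $v=u+w$ with $u=L\T Lv$. The middle relation in \eqref{eq:facts} gives $\|w\|_2\le\tau^{-1/2}\|v\|_{F_t}$. Using \eqref{eq:LTL}, $T_t\preceq I$ and $F_t\preceq I$, we get
\begin{align*}
\|v\|_{T_t}&\le\sqrt{1+\alpha^{-1}}\,\|u\|_{F_t}+\|w\|_2\\
&\le\sqrt{1+\alpha^{-1}}\,\big(\|v\|_{F_t}+\|w\|_2\big)+\|w\|_2
\le\frac{\sqrt{1+\alpha}\,(1+\sqrt\tau)+\sqrt\alpha}{\sqrt{\alpha\tau}}\,\|v\|_{F_t}.
\end{align*}
Since $\alpha,\tau\le1/12$, the numerator is smaller than $5/3$. Hence
\[
T_t\preceq\frac{25}{9\alpha\tau}F_t=\frac{200(\ell+2)}{\nu^2}F_t=\kappa^{-1}F_t,
\]
which proves the second half of \eqref{eq:goal}.

\paragraph{Step 4: return to the state.}
Write $X_t=\Phi_tU$ and let $\bar X_t=\Phi_t\bar U$. Define $\Pi_t=\cov(\bar X_t|\bar Y^{t-1})$ and $P_t=\cov(\bar X_t|\bar Y^t)$. These matrices satisfy the first and third equations in \eqref{eq:kal}, and $P_t\preceq\Pi_t$. By the chain rule and \eqref{eq:goal},
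\begin{equation}\label{eq:state}
\sum_{t=0}^nI(\bar X_t;\bar Y_t|\bar Y^{t-1})\le I(\bar U;\bar Y^n)\le I(X^n;Y^n)<\infty.
\end{equation}
In particular, $P_t$ and $\Pi_t$ have the same range, since a vector $v$ with $v\T P_tv=0<v\T\Pi_tv$ would make the $t$th term infinite.

Let $M_t=P_t^\dagger-\Pi_t^\dagger$, where $\dagger$ denotes the pseudoinverse. Working on the common range, we see that $M_t\succeq0$ and that the second equation in \eqref{eq:kal} holds. We also see that the $t$th term in \eqref{eq:state} equals $\frac12\log\det(I+M_t\Pi_t)$. Thus \eqref{eq:state} is the rate bound in \eqref{eq:dom}. Finally,
\[
\kappa P_t=\kappa\,\Phi_tT_t\Phi_t\T\preceq\Phi_tF_t\Phi_t\T=\cov(X_t|Y^t).
\]
This proves (3).

\smallskip
We also verify the Gaussian case stated in Remark~\ref{rem:rel}(a). If $U$ is Gaussian, then \eqref{eq:maxent} gives $2I(U;Y^n)\ge-\log\det F_n$, so $F_n\succ0$. The observation $\bar Y_t=(F_t^{-1}-F_{t-1}^{-1})^{1/2}\bar U+V_t^c$ involves $\bar U$ only through $\bar W^t$. It gives $T_t=F_t$ and $2I(\bar U;\bar Y^n)=-\log\det F_n$. So \eqref{eq:goal} holds with $\kappa=1$, and Step 4 applies unchanged.

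\medskip\noindent\textbf{(1)}
The upper bounds follow from (2). For the lower bounds, note that $\E\|X_t-Y_t\|_2^2\ge\tr\cov(X_t|Y^t)$. By (3), a reproduction of finite rate $R$ and distortion $D$ then yields $M$ with $r(M)\le R$ and $\delta(M)\le D/\kappa$. Taking infima gives \eqref{eq:R} and \eqref{eq:D}.

\medskip\noindent\textbf{(4)}
Fix $L=[L_0\ \cdots\ L_n]$ with $LL\T=I_d$, and let $\theta\in(0,1)$ and $\varepsilon>0$. Take $p=d$, $A_t=\theta^{-1}I$ and $B_t=\theta^{n-t}L_t$. Then
\[
X_t=\theta^{n-t}\sum_{s\le t}L_sW_s,\qquad X_n=LU.
\]
Consider the reproduction with $Y_t=0$ for $t<n$ and $Y_n=X_n+\sqrt\varepsilon G$. Its total distortion is at most $d\varepsilon+nd\theta^2$. With $N_\varepsilon=N(LU+\sqrt\varepsilon G)$, its rate $R$ satisfies $(n+1)R=\frac d2\log(N_\varepsilon/\varepsilon)$.

Now apply (2) to the Gaussian source with the same matrices, whose final state is standard Gaussian in $\R^d$. By \eqref{eq:maxent}, every $M$ with $r(M)\le R$ satisfies
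\[
\tr P_n\ge d\,(\det P_n)^{1/d}\ge d\,e^{-2(n+1)R/d}=d\varepsilon/N_\varepsilon.
\]
Thus $(n+1)D^G_{0,n}(R)\ge d\varepsilon/N_\varepsilon$, and the hypothesis gives
\[
\kappa'\le(1+n\theta^2/\varepsilon)N_\varepsilon.
\]
Let $\theta\downarrow0$ and then $\varepsilon\downarrow0$. The isotropic vectors $(LU+\sqrt\varepsilon G)/\sqrt{1+\varepsilon}$ converge in distribution to $LU$. Lower semicontinuity of relative entropy therefore gives $\limsup_{\varepsilon\downarrow0}N_\varepsilon\le N(LU)$. Hence $\kappa'\le N(LU)$ for every $L$, that is, $\kappa'\le\nu$.\qed

\end{document}
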